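\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ga}{\gamma}
\newcommand{\la}{\lambda}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calE}{\mathcal{E}}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}

\begin{document}

\title[Lipschitz transport to log-concave measures]{Lipschitz Transport from Gaussian Measures to Subgaussian Log-concave Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass{Primary 60E15, 60B; Secondary 60H, 49Q22}
\keywords{log-concave measures, logarithmic Sobolev inequality, measure transport, Caffarelli's theorem, Wiener space}

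\begin{abstract}
\noindent
Super log-concave measures satisfy a logarithmic Sobolev inequality because they are Lipschitz images of a Gaussian measure. We prove this stronger property without uniform convexity. A log-concave probability on $\R^n$ with subgaussian constant $a$ and covariance at most $\sigma^2I$ is the image of a standard Gaussian measure, of possibly larger dimension, under a map with Lipschitz constant $C(a+\sigma\sqrt{\log n})$. This is the optimal order whenever $a\geq\sigma\sqrt{\log n}$. The proof combines a new dimension free stability theorem for Lipschitz images with the recent Poincar\'e and logarithmic Sobolev inequalities for log-concave measures. In infinite dimension we obtain uniform bounds for the finite dimensional projections of a subgaussian log-concave measure which has a trace class covariance, or is not singular to some super log-concave measure.
\end{abstract}

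\maketitle

\section{Introduction}
\noindent
Feyel and \"Ust\"unel call a measure $\rho$ $\alpha$-super log-concave ($\alpha$-s.l.c.) if $e^{\alpha|x|^2/2}\rho(dx)$ is log-concave. They prove that such a probability satisfies a logarithmic Sobolev inequality, on $\R^n$ and on a Fr\'echet space rigged with a Hilbert space (cf.\ \cite{FU}, Theorems 4 and 7). Their argument gives more: by the theorem of Caffarelli \cite{Caf}, an $\alpha$-s.l.c.\ probability on $\R^n$ is an $\alpha^{-1/2}$-Lipschitz image of the standard Gaussian measure, and the inequality is carried over by this map.

For the inequality itself the right hypothesis is now known. As conjectured by Bizeul \cite{Biz} and proved in \cite{OAI}, a log-concave measure satisfies it, with a dimension free constant, as soon as its linear forms are subgaussian. That proof does not produce a transport map. The extensions of Caffarelli's theorem closest to our subject assume a bounded support (cf.\ \cite{MS,Gw}) or a Lipschitz perturbation of a uniformly convex potential (cf.\ \cite{FMS,BP}). For a general log-concave measure, \cite{MS} gives a map whose derivative is bounded in the mean.

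In this work we show that the subgaussian hypothesis also gives the map. Let $L(\rho)$ be the best Lipschitz constant of a map which sends a standard Gaussian measure, of any finite dimension, exactly to $\rho$. If $\rho$ is log-concave on $\R^n$, with subgaussian constant $a(\rho)$ and covariance $\Sigma\neq0$, we prove that
\begin{equation}\label{intro}
a(\rho)\leq L(\rho)\leq C\left(a(\rho)+\sigma\sqrt{\log(ed)}\right),\qquad \sigma^2=\|\Sigma\|,\quad d=\frac{\tr\Sigma}{\sigma^2}\leq n\,.
\end{equation}
Thus $L(\rho)$ is determined up to a universal factor whenever $a(\rho)\geq\sigma\sqrt{\log(ed)}$. For example, an isotropic log-concave measure whose support has diameter $R$ satisfies $L(\rho)\leq C\sqrt R$. This order is optimal, whereas the bounds of \cite{MS,Gw} are of order $R$.

The main step is a dimension free stability theorem: a log-concave measure which can be coupled to a Lipschitz image with a subgaussian error is itself a Lipschitz image. Its proof uses no result of 2026. The approximate images are supplied by the Langevin diffusion, and it is only to pass from these to (\ref{intro}) that we use the Kannan-Lov\'asz-Simonovits (KLS) theorem \cite{BKL,SZ,BK} and \cite{OAI}. We then return to the infinite dimensional frame of \cite{FU}. There the s.l.c.\ hypothesis can be weakened, at the price of the constant, to the following one: the measure is log-concave, subgaussian and not singular to some s.l.c.\ measure. In the Wiener space this gives a necessary and sufficient condition for all the $1$-log-concave densities.

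These results have three limitations. We do not know whether the logarithmic term of (\ref{intro}) can be removed. Our maps start from a space of larger dimension and are not optimal transport maps. In infinite dimension we construct them for the finite dimensional projections, with a uniform constant, and not on the whole space.

\section{Preliminaries and notations}
\noindent
The letter $C$ denotes universal constants, which may change from line to line. We write $\ga_N$, or $\ga$, for the standard Gaussian measure of $\R^N$, and $\rho_t$ for the convolution of $\rho$ with the centered Gaussian measure of covariance $tI$. The operator and Hilbert-Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_{HS}$, the Wasserstein distances are $W_p$, and $\Ent(\nu|\rho)$ is the relative entropy. We also set
$$
W_*(\rho,\nu)=\inf\left\{r>0:\ E\,e^{|X-X'|^2/r^2}\leq2\ \text{ for some coupling }X\sim\rho,\ X'\sim\nu\right\}.
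$$

\begin{definition}
Let $\rho$ be a probability on $\R^n$. We define four constants in $[0,\infty]$.
\begin{enumerate}
\item $L(\rho)$ is the infimum of the Lipschitz constants of the maps $F:\R^N\to\R^n$, $N\geq1$, such that $F(\ga_N)=\rho$.
\item $\ell(\rho)$ is the least $\ell$ such that $\rho(f^2\log f^2)\leq2\ell^2\rho(|\nabla f|^2)$ for all smooth $f$ with $\rho(f^2)=1$.
\item $c(\rho)$ is the least $c$ such that $\rho(e^{t(f-\rho(f))})\leq e^{c^2t^2/2}$ for all $t\in\R$ and all $1$-Lipschitz $f$.
\item $a(\rho)$ is defined as $c(\rho)$, but with linear $f$ only.
\end{enumerate}
\end{definition}

\noindent
The inequality of Gross and the argument of Herbst give
\begin{equation}\label{chain}
a(\rho)\leq c(\rho)\leq\ell(\rho)\leq L(\rho)\,,
\end{equation}
and the theorem of Otto and Villani gives
\begin{equation}\label{T2}
W_2(\nu,\rho)^2\leq2\ell(\rho)^2\Ent(\nu|\rho)\,.
\end{equation}
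If $\rho=e^{-V}dx$ with $\nabla^2V\geq\alpha I$, then $\Var_\rho f\leq\alpha^{-1}\rho(|\nabla f|^2)$. We refer to \cite{BGL} for these facts. Caffarelli's theorem says that $L(\rho)\leq\alpha^{-1/2}$ if $\rho$ is $\alpha$-s.l.c. We shall also use the following four results.
\begin{enumerate}
\item[(A)] (\cite{FMS}, see also \cite{BP}.) If $\log\Omega$ is $M$-Lipschitz on $\R^N$, the probability proportional to $\Omega\,\ga_N$ is the image of $\ga_N$ under a map whose Lipschitz constant is bounded in terms of $M$ only.
\item[(B)] (\cite{KP}, Theorem 1.2.) A log-concave probability $\rho$ is the image of $\rho_t$ under a $1$-Lipschitz map, for every $t>0$. If $\rho$ has no density, one first projects on the affine hull of its support.
\item[(C)] (The KLS theorem, \cite{BKL,SZ,BK}.) A log-concave probability with covariance $\Sigma$ satisfies $\Var_\rho f\leq C\|\Sigma\|\,\rho(|\nabla f|^2)$.
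\item[(D)] (\cite{OAI}.) A log-concave probability on $\R^n$ satisfies $\ell(\rho)\leq Ca(\rho)$. Again one works in the affine hull of the support.
\end{enumerate}

\section{Lipschitz images in finite dimension}

\subsection{Perturbations of quadratic growth}
We first extend (A) to perturbations whose gradient may grow linearly. Such perturbations are known to preserve the logarithmic Sobolev inequality (cf.\ \cite{AS}). No convexity is assumed here.

\begin{proposition}\label{pert}
There is a universal $\eps>0$ with the following property. Let $A\subset\R^N$ be a Borel set with $\ga(A)\geq1/8$ and let $D=1+\dist(\cdot,A)$. Assume that $U$ is locally Lipschitz and that
$$
|U|\leq\eps D^2,\qquad|\nabla U|\leq\eps D
$$
almost everywhere. Then the probability proportional to $e^U\ga_N$ is a $C$-Lipschitz image of $\ga_{N+1}$.
\end{proposition}

\noindent
The idea is to construct a smooth function $\psi\geq D^2/8$ for which the measures $e^{\eta\psi}\ga$, with $\eta$ small, are easy to reach, and then to let $\eta$ depend on the point. The function $\psi$ is obtained by the iteration of Rubio de Francia \cite{RdF} and the regularization of Lasry and Lions \cite{LL}. Let
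$$
Q_sf(x)=\int f(sx+\sqrt{1-s^2}\,g)\,\ga(dg),\qquad0\leq s\leq1\,.
$$

\begin{lemma}\label{weight}
There are a $2$-Lipschitz function $w\geq D$ and a smooth function $\psi$ such that $\ga(w)\leq C$, $Q_sw\leq Cw$ for all $s$, and
$$
w^2/8\leq\psi\leq5w^2,\qquad\|\nabla^2\psi\|\leq32,\qquad|\nabla\psi|^2\leq64\psi\,.
$$
\end{lemma}
\begin{proof}
Gaussian concentration gives $\ga(D^2)\leq C$. Let $Mf=\sup_sQ_s|f|$. By the maximal theorem for symmetric Markov semigroups \cite{St}, $M$ is bounded on $L^2(\ga)$ by a universal constant $K\geq1$. It is sublinear and does not increase Lipschitz constants. Hence
$$
w=\sum_{k\geq0}(2K)^{-k}M^kD
$$
is $2$-Lipschitz, $\|w\|_{L^2}\leq2\|D\|_{L^2}$, and $Mw\leq2Kw$. Now put
$$
\psi_1(x)=\sup_y\left(w(y)^2-8|x-y|^2\right),\qquad\psi_2(x)=\inf_y\left(\psi_1(y)+16|x-y|^2\right).
$$
From $w(y)^2\leq2w(x)^2+8|x-y|^2$ we get $w^2\leq\psi_1\leq2w^2$ and $w^2/2\leq\psi_2\leq2w^2$. The function $\psi_2-16|x|^2$ is concave. Since $\psi_1+8|y|^2$ is convex, so is
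$$
\psi_2(x)+16|x|^2=\inf_y\left(\psi_1(y)+8|y|^2+8|2x-y|^2\right).
$$
Let $\psi$ be the convolution of $\psi_2$ with a smooth probability density supported in the ball of radius $1/4$. As $w\geq1$, the first two bounds on $\psi$ follow. The third one holds for any positive function with a $32$-Lipschitz gradient.
\end{proof}

\noindent
The maps of the next lemma are the heat flow maps of Kim and Milman \cite{KM}. What we need in addition is their dependence on the parameter. Let $J=[-1/64,1/64]$ and $Z(\eta)=\ga(e^{\eta\psi})$.

\begin{lemma}\label{family}
The function $\log Z$ is $C$-Lipschitz on $J$. There is a $C^1$ family of maps $T_\eta:\R^N\to\R^N$, $\eta\in J$, such that $T_\eta(\ga)=Z(\eta)^{-1}e^{\eta\psi}\ga$ and
$$
\|\nabla T_\eta\|\leq e,\qquad|\partial_\eta T_\eta(x)|\leq Cw(x),\qquad C^{-1}w(x)\leq w(T_\eta x)\leq Cw(x)\,.
$$
\end{lemma}
\begin{proof}
Fix $\eta\in J$, $s\in[0,1]$ and $x\in\R^N$, and write $z=sx+\sqrt{1-s^2}\,g$. Denote by $\langle\varphi\rangle$ the mean of $\varphi(z)$ for the probability proportional to $e^{\eta\psi(z)}\ga(dg)$. This probability is $\frac12$-s.l.c., so that
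\begin{equation}\label{poinc}
\Var\varphi\leq2\langle|\nabla\varphi|^2\rangle\,.
\end{equation}
In particular $\langle w^2\rangle\leq\langle w\rangle^2+8\leq9\langle w\rangle^2$, and
$$
|\partial_\eta\langle w\rangle|=|\Cov(w,\psi)|\leq C\langle w^2\rangle^{1/2}\leq C\langle w\rangle\,.
$$
At $\eta=0$ we have $\langle w\rangle=Q_sw(x)$. Gronwall's lemma gives
\begin{equation}\label{w2}
\langle w^2\rangle\leq C(Q_sw(x))^2\leq Cw(x)^2\,.
\end{equation}
For $s=0$ the first of these inequalities gives $0\leq(\log Z)'=\langle\psi\rangle\leq C\ga(w)^2\leq C$.

Let $b_\eta(s,x)=\eta\langle\nabla\psi\rangle$. Then
$$
\nabla_xb_\eta=s\left(\eta\langle\nabla^2\psi\rangle+\eta^2\Cov(\nabla\psi)\right),\qquad\partial_\eta b_\eta=\langle\nabla\psi\rangle+\eta\Cov(\nabla\psi,\psi)\,.
$$
By (\ref{poinc}) we have $\|\Cov(\nabla\psi)\|\leq2\cdot32^2$. Together with (\ref{w2}) this yields
\begin{equation}\label{drift}
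\|\nabla_xb_\eta\|\leq1,\qquad|b_\eta|+|\partial_\eta b_\eta|\leq Cw(x)\,.
\end{equation}
The function $p_s=Q_s(e^{\eta\psi})$ satisfies $\nabla p_s=sp_sb_\eta$ and $s\,\partial_sp_s=-(\Delta-x\cdot\nabla)p_s$. Therefore $\partial_s(p_s\ga)+\operatorname{div}(b_\eta p_s\ga)=0$. Since $b_\eta$ is Lipschitz, the flow of $\dot x_s=b_\eta(s,x_s)$ sends $p_0\ga=Z(\eta)\ga$ to $p_1\ga=e^{\eta\psi}\ga$. We set $T_\eta(x_0)=x_1$.

By (\ref{drift}), $\log w(x_s)$ is $C$-Lipschitz in $s$, which gives the last estimate. The other two follow from (\ref{drift}) and Gronwall's lemma, applied to the equation differentiated in $x_0$ and in $\eta$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pert}]
Until $\eps$ is fixed, the constants do not depend on it. Define
$$
\Theta_+=\frac U\psi\,,\qquad\Theta_-=\frac U\psi-\frac\eps{\sqrt\psi}\,,\qquad m=\frac{\psi}{1-e^{-\eps\sqrt\psi}}\,.
$$
These functions are chosen so that
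\begin{equation}\label{strip}
m(y)\int_{\Theta_-(y)}^{\Theta_+(y)}e^{\eta\psi(y)}d\eta=e^{U(y)}\,.
\end{equation}
Since $D\leq w$, Lemma \ref{weight} gives $|\Theta_\pm|\leq C\eps$ and $|\nabla\Theta_\pm|\leq C\eps/w$. By Lemma \ref{family}, the maps $\eta\to\Theta_\pm(T_\eta x)$ are then $C\eps$-Lipschitz, uniformly in $x$. We fix $\eps$ so small that they are $\frac12$-Lipschitz maps of $J$ into itself, and we denote their fixed points by $\eta_\pm(x)$.

The functions $\eta-\Theta_\pm(T_\eta x)$ increase with slopes in $[1/2,3/2]$. Hence, for $\eta\in J$,
\begin{equation}\label{equiv}
\Theta_-(T_\eta x)\leq\eta\leq\Theta_+(T_\eta x)\quad\Longleftrightarrow\quad\eta_-(x)\leq\eta\leq\eta_+(x)\,.
\end{equation}
The function $\eta-\Theta_-(T_\eta x)$ vanishes at $\eta_-(x)$ and equals $\eps\,\psi(T_{\eta_+}x)^{-1/2}$ at $\eta_+(x)$. So the length $h=\eta_+-\eta_-$ satisfies
$$
C^{-1}\eps/w\leq h\leq C\eps/w\,.
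$$
Moreover, with $\eta=\eta_\pm(x)$, the contraction property gives
$$
|\eta_\pm(x')-\eta_\pm(x)|\leq2\,|\Theta_\pm(T_\eta x')-\Theta_\pm(T_\eta x)|\,.
$$
Thus $\eta_\pm$ are locally Lipschitz with $|\nabla\eta_\pm|\leq C\eps/w$, and $\log h$ is $C$-Lipschitz.

Let $\Phi$ be the distribution function of $\ga_1$. For $(x,t)\in\R^N\times\R$ put
\begin{gather*}
\eta(x,t)=\eta_-(x)+\Phi(t)h(x),\qquad S(x,t)=T_{\eta(x,t)}(x),\\
\Omega(x,t)=h(x)\,Z(\eta(x,t))\,m(S(x,t))\,.
\end{gather*}
We have $|\nabla\eta|\leq C/w(x)$ and $|\partial_\eta T_\eta|\leq Cw(x)$, so $S$ is $C$-Lipschitz. The function $\sqrt\psi$ is $4$-Lipschitz and at least $8^{-1/2}$, and the derivative of $r\to\log(r^2/(1-e^{-\eps r}))$ lies in $[0,2/r]$. Hence $\log m$ is $C$-Lipschitz, and so is $\log\Omega$.

Finally, $\Phi(t)$ is uniformly distributed under $\ga_1$. For any Borel $\varphi\geq0$ we obtain from (\ref{equiv}), Lemma \ref{family} and (\ref{strip})
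\begin{align*}
\int\varphi(S)\,\Omega\,d\ga_{N+1}&=\int_JZ(\eta)\int\left(\varphi\,m\,1_{\{\Theta_-\leq\eta\leq\Theta_+\}}\right)(T_\eta x)\,\ga(dx)\,d\eta\\
&=\int\varphi(y)m(y)\int_{\Theta_-(y)}^{\Theta_+(y)}e^{\eta\psi(y)}d\eta\,\ga(dy)=\int\varphi\,e^Ud\ga\,.
\end{align*}
So $S$ sends $\Omega\,\ga_{N+1}$ to $e^U\ga_N$. It remains to compose $S$ with the map given by (A).
\end{proof}

\subsection{Stability}
The following theorem turns an approximate Lipschitz image into an exact one.

\begin{thm}\label{stab}
Assume that $\rho$ is a log-concave probability on $\R^n$. Then, for any probability $\nu$ on $\R^n$,
$$
L(\rho)\leq C\left(L(\nu)+W_*(\rho,\nu)\right).
$$
\end{thm}
\begin{proof}
Let $q\geq4$ be a universal constant, to be chosen at the end. By homogeneity it suffices to show that $L(\rho)\leq C$ when $L(\nu)<1$ and $W_*(\rho,\nu)<1/q$. We then have a $1$-Lipschitz map $F$ with $F(\ga_N)=\nu$, and a coupling with $E\,e^{q^2|X-X'|^2}\leq2$.

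Let $f=d\nu_1/d\rho_1$. For $k=\pm q$ the function $(u,v)\to u^kv^{1-k}$ is convex on $(0,\infty)^2$. Jensen's inequality and the explicit value of the integral for two Gaussian densities give
\begin{equation}\label{renyi}
\rho_1(f^k)\leq E\,e^{k(k-1)|X-X'|^2/2}\leq2\,.
\end{equation}
This use of $W_*$ is the same as in \cite{AC}.

Let $\beta_y$ be the probability proportional to $e^{-|x-y|^2/2}\rho_1(dx)$. We have
$$
\int\beta_y\,\rho_2(dy)=\rho_1\,,\qquad\frac{d\nu_2}{d\rho_2}(y)=\beta_y(f)\,.
$$
Since $\rho_1$ is log-concave, $\beta_y$ is $1$-s.l.c. Hence $\Lambda(y)=\log\int e^{x\cdot y-|x|^2/2}\rho_1(dx)$ satisfies $\nabla^2\Lambda=\Cov(\beta_y)\leq I$. This has two consequences: $a(\beta_y)\leq1$, and
\begin{equation}\label{harnack}
\beta_{y'}\left((d\beta_y/d\beta_{y'})^2\right)=e^{\Lambda(2y-y')-2\Lambda(y)+\Lambda(y')}\leq e^{|y-y'|^2}\,.
\end{equation}

Let $A=\{y:\beta_y(f^q+f^{-q})\leq8\}$ and $D=1+\dist(\cdot,A)$. By (\ref{renyi}), $\rho_2(A)\geq1/2$. The Cauchy-Schwarz inequality and (\ref{harnack}), with $y'\in A$, give for every $y$
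$$
\beta_y(f^{\pm q/2})\leq\sqrt8\,e^{\dist(y,A)^2/2}\leq e^{2D(y)^2}\,.
$$
Therefore, by Jensen's inequality,
\begin{equation}\label{moments}
\log\beta_y(f^k)\leq4|k|D(y)^2/q\,,\qquad|k|\leq q/2\,.
\end{equation}

Put $u(y)=-\log\beta_y(f)$, so that $\rho_2=e^u\nu_2$. As $u\leq\log\beta_y(f^{-1})$, we get $|u|\leq4D^2/q$. Let $\beta'_y=f\beta_y/\beta_y(f)$. Then $\nabla u(y)$ is the difference of the barycenters of $\beta_y$ and $\beta'_y$. Since $a(\beta_y)\leq1$, the entropy inequality and (\ref{moments}) give
$$
|\nabla u(y)|^2\leq2\Ent(\beta'_y|\beta_y)\leq2\log\frac{\beta_y(f^2)}{\beta_y(f)^2}\leq\frac{32}{q}D(y)^2\,.
$$
Besides,
$$
\rho_2(A)^2\leq\nu_2(A)\,\rho_2(e^u)\leq\nu_2(A)\,\rho_1(f^{-1})\leq2\nu_2(A)\,,
$$
so that $\nu_2(A)\geq1/8$.

The map $\tilde F(g,g')=F(g)+\sqrt2\,g'$ is $2$-Lipschitz and sends $\ga_{N+n}$ to $\nu_2$. Let $\tilde A=\tilde F^{-1}(A)$, $\tilde D=1+\dist(\cdot,\tilde A)$ and $U=u\circ\tilde F$. Then $\ga(\tilde A)\geq1/8$ and $D\circ\tilde F\leq2\tilde D$, hence
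$$
|U|\leq\frac{16}{q}\tilde D^2,\qquad|\nabla U|\leq4\sqrt{32/q}\;\tilde D\,.
$$
For $q$ large enough Proposition \ref{pert} applies. Since $\tilde F$ sends $e^U\ga$ to $\rho_2$, we get $L(\rho_2)\leq C$. By (B), $L(\rho)\leq L(\rho_2)$.
\end{proof}

\begin{remark}
Taking a Dirac measure for $\nu$, we see that a log-concave probability with $\int e^{|x-x_0|^2/r^2}d\rho\leq2$ satisfies $L(\rho)\leq Cr$. Bobkov \cite{Bob} proved this bound for $\ell(\rho)$. Log-concavity cannot be dropped from Theorem \ref{stab}, as a measure with two atoms shows.
\end{remark}

\noindent
For measures with Gaussian concentration, $W_*$ is controlled by $W_1$:

\begin{lemma}\label{coupling}
We have $W_*(\rho,\nu)\leq4K$, where $K=W_1(\rho,\nu)+c(\rho)+c(\nu)$.
\end{lemma}
\begin{proof}
We may assume $0<K<\infty$. Let $\rho(A)\geq t$ and $\nu(B)\geq t$, and put $\varphi=\dist(\cdot,A)$. Chernoff's bound gives
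$$
\rho(\varphi)\leq c(\rho)\sqrt{2\log(1/t)}\,,\qquad\inf_B\varphi\leq\nu(\varphi)+c(\nu)\sqrt{2\log(1/t)}\,.
$$
Since $\nu(\varphi)\leq\rho(\varphi)+W_1(\rho,\nu)$, it follows that
\begin{equation}\label{dist}
\dist(A,B)^2\leq K^2\left(2+4\log(1/t)\right).
\end{equation}
Let $f,g$ be bounded continuous functions with $f(x)-g(y)\leq\exp(|x-y|^2/16K^2)$. Let $f^*$ be the decreasing rearrangement of $f$ under $\rho$, and $g_*$ the increasing rearrangement of $g$ under $\nu$, both defined on $(0,1)$. We apply (\ref{dist}) to $A=\{f\geq f^*(t)\}$ and $B=\{g\leq g_*(t)\}$ and obtain
$$
\rho(f)-\nu(g)=\int_0^1(f^*(t)-g_*(t))\,dt\leq\int_0^1e^{1/8}t^{-1/4}dt<2\,.
$$
The Kantorovich duality (cf.\ \cite{Vil}, Theorem 1.3) gives the required coupling.
\end{proof}

\noindent
Since $c(\nu)\leq L(\nu)$, Theorem \ref{stab} and Lemma \ref{coupling} imply

\begin{corollary}\label{stab-cor}
If $\rho$ is log-concave, then for any probability $\nu$
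$$
L(\rho)\leq C\left(L(\nu)+c(\rho)+W_1(\rho,\nu)\right).
$$
\end{corollary}

\subsection{Approximation and the main theorem}
Let $\rho=e^{-V}dx$ be a probability, with $V$ smooth and convex and $\nabla^2V$ bounded. For a continuous path $B$, let $X_t(x,B)$ be the solution of
$$
X_t=x-\int_0^t\nabla V(X_s)\,ds+\sqrt2\,B_t\,.
$$
When $B$ is a Brownian motion this is the Langevin diffusion. We denote its semigroup by $P_t=e^{-t\calL}$, where $\calL=-\Delta+\nabla V\cdot\nabla$.

\begin{lemma}\label{langevin}
For any probability $\nu$ and any $T,r>0$, there is a probability $\nu'$ with $L(\nu')\leq L(\nu)+\sqrt{2T}$ and $W_1(\nu',\nu P_T)\leq r$.
\end{lemma}
\begin{proof}
Since $\nabla V$ is monotone, for any path $h$ of the Cameron-Martin space we have
$$
|X_T(x',B+h)-X_T(x,B)|\leq|x'-x|+\sqrt{2T}\,\|\dot h\|_{L^2[0,T]}\,.
$$
Let $B^k$ be the polygonal interpolation of the Brownian motion on $[0,T]$ with $k$ equal steps. It is the image of $\ga_{kn}$ under a linear isometry into the Cameron-Martin space. Hence, if $\xi\sim\nu$ is independent of $B$, the law $\nu'$ of $X_T(\xi,B^k)$ satisfies the first bound. As $\nabla V$ is Lipschitz, $X_T(x,\cdot)$ is Lipschitz for the uniform norm, uniformly in $x$. This gives the second bound for large $k$.
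\end{proof}

\noindent
The next estimate says that a spectral gap is enough for the diffusion to forget a typical starting point in logarithmic time. The proof uses the operator of Helffer and Sj\"ostrand \cite{HS}. Its first step, a comparison between $1$-forms and $2$-forms, is a known argument (cf.\ \cite{Jo}, and \cite{GS} for convex domains).

\begin{proposition}\label{mixing}
Assume moreover that $\nabla^2V\geq\alpha I$ for some $\alpha>0$. Let $\Sigma$ be the covariance of $\rho$, and let $p$ be such that $\Var_\rho f\leq p\,\rho(|\nabla f|^2)$ for all $f$. Then, for $T\geq p$,
$$
\int W_2(\delta_xP_T,\rho)^2\rho(dx)\leq2e^{-T/p}\tr\Sigma\,.
$$
\end{proposition}
\begin{proof}
Write $V''=\nabla^2V$. For a vector field $v$ in the Sobolev space $H^1(\rho)$ let
$$
\calE(v)=\int\left(\|\nabla v\|_{HS}^2+V''v\cdot v\right)d\rho\,.
$$
Let $\nabla^*v=-\operatorname{div}v+\nabla V\cdot v$. For smooth $v$ of compact support, integration by parts gives
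\begin{equation}\label{bochner}
\int(\nabla^*v)^2d\rho=\int\left(\tr(\nabla v\,\nabla v)+V''v\cdot v\right)d\rho\leq\calE(v)\,,
\end{equation}
with equality if $v$ is a gradient. As $C_c^\infty$ is a core for $\calL$, the domain of $\calL$ is therefore contained in $H^2(\rho)$. On square integrable matrix fields consider the self-adjoint operator $\calH M=\calL M+V''M+MV''$. Its quadratic form satisfies
\begin{equation}\label{form}
(M,\calH M)\geq\sum_j\calE(Me_j)+\alpha(M,M)\,.
\end{equation}

We first show that $\la=\inf\calE(v)/\rho(|v|^2)$ is at least $1/p$. Clearly $\la\geq\alpha$. The embedding of $H^1(\rho)$ in $L^2(\rho)$ is compact, by the logarithmic Sobolev inequality and Rellich's theorem, so the infimum is attained. A minimizer $v$ is smooth, lies in the domain of $\calL$, and solves $\calL v+V''v=\la v$. Differentiate this equation and take the antisymmetric part. The third derivatives of $V$ cancel, and $\omega=\nabla v-(\nabla v)^T\in H^1(\rho)$ is a weak solution of $\calH\omega=\la\omega$. By (\ref{form}), $\calH\geq\la+\alpha$, so $\omega=0$.

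Thus $v=\nabla f$, and $f\in H^1(\rho)$ by the Poincar\'e inequality. The equation reads $\nabla(\calL f-\la f)=0$. After adding a constant, $f$ is a non-constant eigenfunction of $\calL$ with eigenvalue $\la$. Hence $\la\geq1/p$, and consequently $\calH\geq1/p$.

Next, let $I$ be the constant identity field. For smooth $M$ of compact support, (\ref{bochner}) and (\ref{form}) give
$$
(I,M)=\sum_j\int(x_j-\rho(x_j))\,\nabla^*(Me_j)\,d\rho\leq(\tr\Sigma)^{1/2}(M,\calH M)^{1/2}\,.
$$
By density we may take $M=\calH^{-1}I$, which yields $(I,\calH^{-1}I)\leq\tr\Sigma$. The function $u\to ue^{-uT}$ decreases on $[1/p,\infty)$. So, by the spectral theorem,
\begin{equation}\label{decay}
(I,e^{-T\calH}I)\leq p^{-1}e^{-T/p}\tr\Sigma\,.
\end{equation}

The Jacobian matrix $Y_t=\nabla_xX_t$ solves $\dot Y_t=-V''(X_t)Y_t$ with $Y_0=I$. The Feynman-Kac formula gives $e^{-t\calH}M(x)=E[Y_t^TM(X_t)Y_t]$. Hence the left side of (\ref{decay}) equals $\int E\|Y_T\|_{HS}^2\,d\rho$. For fixed $B$ we apply the Poincar\'e inequality to the coordinates of $X_T(\cdot,B)$, and then take the expectation:
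$$
\iint E|X_T(x,B)-X_T(x',B)|^2\rho(dx)\rho(dx')\leq2e^{-T/p}\tr\Sigma\,.
$$
For fixed $x$, and $x'\sim\rho$ independent of $B$, these two vectors have the laws $\delta_xP_T$ and $\rho$.
\end{proof}

\noindent
We come to the main result.

\begin{thm}\label{main}
Let $\rho$ be a log-concave probability on $\R^n$ with covariance $\Sigma\neq0$ and $a=a(\rho)<\infty$. Put $\sigma^2=\|\Sigma\|$ and $d=\tr\Sigma/\sigma^2$. Then
\begin{equation}\label{main1}
a\leq L(\rho)\leq C\left(a+\sigma\sqrt{\log(ed)}\right).
\end{equation}
Moreover, for any probability $\nu$ on $\R^n$,
\begin{equation}\label{main2}
L(\rho)\leq C\left(L(\nu)+a\sqrt{\log\left(e+W_2(\rho,\nu)/a\right)}\right).
\end{equation}
\end{thm}
\begin{proof}
The lower bound is (\ref{chain}). By (D) there is $\ell\in[a,Ca]$ with $c(\rho)\leq\ell(\rho)\leq\ell$.

To prove (\ref{main1}), let $\rho'$ be the probability proportional to $e^{-t|x|^2/2}\rho_t$. Its potential is smooth, with Hessian between $tI$ and $(t+1/t)I$, and $\rho'\to\rho$ in $W_2$ as $t\to0$. Choose $t$ so that $W_2(\rho,\rho')\leq\sigma$ and the covariance $\Sigma'$ of $\rho'$ satisfies $\|\Sigma'\|\leq2\sigma^2$ and $\tr\Sigma'\leq2\sigma^2d$. By (C), Proposition \ref{mixing} applies to $\rho'$ with $p=C\sigma^2$. For $T=p\log(ed)$ it gives a point $x$ with $W_2(\delta_xP_T,\rho')\leq2\sigma$. By Lemma \ref{langevin} there is $\nu'$ with
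$$
L(\nu')\leq\sqrt{2T}\leq C\sigma\sqrt{\log(ed)}\,,\qquad W_1(\nu',\rho)\leq4\sigma\,.
$$
Corollary \ref{stab-cor} now gives (\ref{main1}).

To prove (\ref{main2}), we may assume that $W=W_2(\rho,\nu)$ is finite. Take $\rho'=\rho_t$ with $t=\ell^2/n$. Its potential is smooth and convex with bounded Hessian, $W_2(\rho,\rho')\leq\ell$, and $\ell(\rho')^2\leq R$, where $R=2\ell^2$. Let $P_s$ be its Langevin semigroup. By convexity of the potential,
$$
\Ent(\nu P_R|\rho')\leq W_2(\nu,\rho')^2/4R
$$
(cf.\ \cite{BoGL}, Section 4). During a further time $s$, the logarithmic Sobolev inequality reduces the entropy by the factor $e^{-2s/R}$. Hence (\ref{T2}) gives
$$
W_2(\nu P_{R+s},\rho')\leq e^{-s/R}(W+\ell)\,.
$$
For $s=R\log(e+W/\ell)$ the right side is at most $\ell$. By Lemma \ref{langevin} there is $\nu'$ with $L(\nu')\leq L(\nu)+\sqrt{2(R+s)}$ and $W_1(\nu',\rho)\leq3\ell$. We conclude again by Corollary \ref{stab-cor}.
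\end{proof}

\begin{remark}
The result (D) was used only in the first line of the proof. Without it, the upper bound in (\ref{main1}) holds with $c(\rho)$ in place of $a$, and (\ref{main2}) holds with $\ell(\rho)$ in place of $a$. In this form the theorem is a converse to the argument of \cite{FU}: for a log-concave measure on $\R^n$, the logarithmic Sobolev inequality gives back a Lipschitz map.
\end{remark}

\noindent
For isotropic measures, the next bound was proved for $\ell(\rho)$ by Lee and Vempala \cite{LV}.

\begin{corollary}\label{diam}
If $\rho$ is log-concave, $\sigma^2=\|\Sigma\|$, and the support of $\rho$ has diameter $R$, then $L(\rho)\leq C\sqrt{\sigma R}$.
\end{corollary}
\begin{proof}
We may assume $\sigma>0$. Let $\xi$ be a linear form of norm one, minus its mean. Then $|\xi|\leq R$, and $\rho(e^{|\xi|/C\sigma})\leq2$ by Borell's lemma. So $\rho(e^{\xi^2/C\sigma R})\leq2$, which gives $a(\rho)^2\leq C\sigma R$. Since $d\leq R^2/\sigma^2$, we also have $\sigma^2\log(ed)\leq2\sigma R$.
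\end{proof}

\begin{remark}
For the uniform measure on an isotropic simplex of $\R^n$ we have $\sigma=1$ and $R\leq Cn$. A barycentric coordinate has mean and standard deviation of order $1/n$, and it exceeds $1/2$ with probability $2^{-n}$. So $a(\rho)\geq\sqrt n/C$, and the order in Corollary \ref{diam} is attained.
\end{remark}

\section{Infinite dimensional case}
\noindent
We use the frame of \cite{FU}. Let $E$ be a separable Fr\'echet space and $H$ a separable Hilbert space, with $E^\star\subset H\subset E$. Let $(e_i)$ be an orthonormal basis of $H$ taken from $E^\star$, and let $\pi_nx=\sum_{i\leq n}\langle x,e_i\rangle e_i$. The projections $\pi_n(\rho)$ of a log-concave probability are log-concave, and those of an $\alpha$-s.l.c.\ probability are $\alpha$-s.l.c.\ by definition. We extend our constants through the projections as well.

\begin{definition}
For a probability $\rho$ on $E$ we put $L(\rho)=\sup_nL(\pi_n(\rho))$, and similarly for $\ell(\rho)$ and $a(\rho)$. The distance $W_2$ is taken for the cost $|x-y|_H^2$, which is infinite if $x-y\notin H$.
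\end{definition}

\begin{thm}\label{infinite}
Let $\rho$ be a log-concave probability on $E$ with $0<a=a(\rho)<\infty$.
\begin{enumerate}
\item If $\nu$ is an $\alpha$-s.l.c.\ probability with $\alpha>0$, then
$$
L(\rho)\leq C\left(\alpha^{-1/2}+a\sqrt{\log(e+W_2(\rho,\nu)/a)}\right).
$$
\item If $\nu$ is as above and $\kappa=(\rho\wedge\nu)(E)>0$, then
$$
L(\rho)\leq C\left(\alpha^{-1/2}+a\sqrt{\log(e+\log(1/\kappa))}\right).
$$
\item If $\tau=\sum_i\Var_\rho\langle\cdot,e_i\rangle<\infty$ and $\sigma^2=\sup_n\|\Cov(\pi_n(\rho))\|$, then
$$
L(\rho)\leq C\left(a+\sigma\sqrt{\log(e\tau/\sigma^2)}\right).
$$
\end{enumerate}
\end{thm}
\begin{proof}
Put $b=\alpha^{-1/2}$, so that $L(\pi_n(\nu))\leq b$. We may disregard the projections of $\rho$ which are Dirac measures. The right side of (\ref{main2}) increases with $a$, and $\pi_n$ does not increase $W_2$. This proves the first assertion.

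For the second one, the probability $\kappa^{-1}\pi_n(\rho\wedge\nu)$ has density at most $1/\kappa$ with respect to both $\pi_n(\rho)$ and $\pi_n(\nu)$. With $k=\sqrt{2\log(1/\kappa)}$, (\ref{T2}) and (D) give
$$
W_2(\pi_n(\rho),\pi_n(\nu))\leq(Ca+b)k\,.
$$
We insert this in (\ref{main2}) and observe that
$$
a^2\log\left(e+(C+b/a)k\right)\leq a^2\log(e+k)+Ca^2+ab\,.
$$
The third assertion follows from (\ref{main1}), since $u\to u\log(e\tau/u)$ increases on $(0,\tau]$.
\end{proof}

\noindent
For $\rho=\nu$ we recover Theorem 7 of \cite{FU}, up to a universal factor in the constant. A bound on $L(\rho)$ carries over more than the logarithmic Sobolev inequality. For instance, it gives the following inequality, with no assumption on the Banach space.

\begin{corollary}\label{pisier}
Assume that $L(\rho)<\infty$. Let $f$ be a smooth cylindrical function with bounded derivative and with values in a Banach space, and let $(g_i)$ be independent standard Gaussian variables. Then, for $p\geq1$,
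$$
\int\|f-\rho(f)\|^pd\rho\leq\left(\frac\pi2L(\rho)\right)^p\int E\Big\|\sum_ig_i\,\partial_{e_i}f(x)\Big\|^p\rho(dx)\,.
$$
\end{corollary}
\begin{proof}
Suppose that $f$ depends only on $\pi_nx$. Let $K>L(\rho)$, and let $F$ be a $K$-Lipschitz map with $F(\ga_N)=\pi_n(\rho)$. Apply the Gaussian inequality of Maurey and Pisier (\cite{Pi}, Theorem 2.2) to $f\circ F$. If $G\sim\ga_N$, then for almost every $y$ the vector $\nabla F(y)G$ has covariance at most $K^2I$. Adding an independent Gaussian vector to make this covariance equal to $K^2I$ can only increase the right side, by Jensen's inequality.
\end{proof}

\section{The case of abstract Wiener space}
\noindent
Let $(W,H,\mu)$ be an abstract Wiener space. A function $f\geq0$ is $1$-log-concave if $h\to f(w+h)e^{-|h|_H^2/2}$ is log-concave on $H$, in the almost sure sense of \cite{FU}. By Theorem 9 of \cite{FU} this property passes to the conditional expectations given $\pi_n$. So the projections of $f\mu$ are log-concave. Such a density may cancel all the curvature of $\mu$, and $f\mu$ need not be $\alpha$-s.l.c.\ for any $\alpha>0$.

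\begin{thm}\label{wiener}
Let $f$ be a $1$-log-concave probability density and let $d\rho=f\,d\mu$. The following are equivalent:
\begin{enumerate}
\item $a(\rho)<\infty$;
\item $\rho$ satisfies a logarithmic Sobolev inequality for the smooth cylindrical functions;
\item the projections $\pi_n(\rho)$ are Lipschitz images of standard Gaussian measures, with a constant independent of $n$.
\end{enumerate}
In this case, with $\kappa=\mu(f\wedge1)$, we have
$$
L(\rho)\leq C\left(1+a(\rho)\sqrt{\log(e+\log(1/\kappa))}\right).
$$
\end{thm}
\begin{proof}
By (\ref{chain}), the third property implies the second and the second implies the first. The measure $\mu$ is $1$-s.l.c., and $(\rho\wedge\mu)(W)=\kappa>0$. So the second part of Theorem \ref{infinite} gives the remaining implication and the bound.
\end{proof}

\begin{remark}
The equivalence of the first two properties already follows from \cite{OAI}; the third one is what we add. No entropy condition is imposed on $f$. The first property is not automatic. If $f$ is proportional to $\exp(\xi^2/2-|\xi|)$, where $\xi=\langle w,e_1\rangle$, then $f$ is $1$-log-concave and $\xi$ has a two-sided exponential law under $\rho$.
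\end{remark}

\end{document}
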